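# THE SPECTRUM OF KRIGING ERRORS FOR ARBITRARILY SMOOTH FIELDS OBSERVED AT RANDOM SITES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kriging on a bounded region with a spectral density that is correct only at high frequencies is known to be asymptotically optimal, under conditions that exclude analytic fields. This work removes the restriction on smoothness for independent sites with a bounded density, in any dimension, and for every bounded sequence of sites on the line. For every almost everywhere positive spectral density, the fraction of the error variance due to a bounded set of frequencies tends to 0 on average over successive one-step predictions. The exact order of this average is found for a class of radial spectra with at least exponential decay. For spectral density $\exp(-|\omega|^\beta)$, $\beta>1$, and the ball of radius $r\ge1$, it is $\min(1,r^dn^{-1/\beta})$. Thus faster decay makes low frequencies matter more, the reverse of what happens on an infinite lattice. For the Gaussian covariance function no averaging is needed, and the fraction tends to 0 uniformly over predicted points in any bounded set. These results yield asymptotic optimality, in the same averaged or uniform sense, when the ratio of the incorrect to the correct spectral density is bounded away from 0 and $\infty$ and tends to 1.

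*Key words and phrases.* Arcsine law, Christoffel function, fixed-domain asymptotics, kriging, misspecified covariance, squared exponential kernel.

**1. Introduction.** The usual defense of kriging with an imperfect covariance model is that low frequencies have little effect on interpolation once observations are dense. Stein (1999a) turned this principle into bounds on the part of the error variance that comes from a given set of frequencies. On an infinite lattice his bound holds for every spectrum and improves as the spectrum decays faster. On a bounded region it requires one dimension and algebraic decay. This work treats bounded regions with no restriction on the rate of decay. In particular, it covers the Gaussian covariance function, a default choice in machine learning and computer experiments.

Let $Z$ be a mean 0 weakly stationary field on $\mathbb R^d$ with spectral density $f$, observed without error at distinct sites $x_1,x_2,\dots$. For $x\notin\{x_1,\dots,x_n\}$, let $e(x,n)=Z(x)-\sum_{j\le n}\lambda_jZ(x_j)$ be the error of the best linear predictor. Let $V_{x,n}(\omega)$ be the function $e^{i\omega^Tx}-\sum\lambda_je^{i\omega^Tx_j}$ divided by its norm in $L^2(f)$, and put

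$$
\mu_{x,n}(B)=\int_B|V_{x,n}(\omega)|^2f(\omega)\,d\omega,\qquad \bar\mu_n=\frac1n\sum_{j=1}^n\mu_{x_j,j-1}.
$$

Then $\mu_{x,n}(B)$ is Stein's fraction of the variance attributable to $B$. The measure $\bar\mu_n$ averages it over the predictions of each observation from its predecessors.

The existing theory for bounded regions does not reach spectra with exponential or faster decay. Stein (1993, 1999b) imposes tail conditions that exclude them, as does the recent spectral comparison of Bevilacqua and Araya (2026). Kirchner and Bolin (2022), extending Stein (1990), characterize asymptotic optimality uniformly over all linear predictands and all consistent observation schemes by a compactness condition. If $f$ decays exponentially, however, the functions $e^{i\omega^Tx}$ with $x$ in any open set span $L^2(f)$. Their condition then asks a multiplication operator to be compact, which forces the two spectral densities to be proportional. For the same reason, every finite design leaves some linear predictand whose error lies entirely at low frequencies. We therefore study predictions of point values. Vazquez and Bect (2010) and Karvonen and Oates (2026) describe other ways in which the Gaussian covariance function escapes the standard theory.

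An example suggests what to expect. Let $d=1$ and let the covariance function be $e^{-x^2/2}$. On an infinite lattice with spacing $\delta$, Theorem 1 of Stein (1999a) bounds the fraction due to $[-r,r]$ by $\exp\{-2\pi^2\delta^{-2}+O(\delta^{-1})\}$. Now let $n$ sites and the predicted point coalesce, so that in the limit $Z^{(n)}(0)$ is predicted from the lower derivatives. The error corresponds to the $n$th Hermite polynomial, and the fraction due to $[-r,r]$ is asymptotic to $r/(\pi\sqrt n)$. The principle survives, but at a far slower rate than the lattice indicates.

Theorem 1 in Section 2 shows that $\bar\mu_n(B)\to0$ for every bounded $B$ and every almost everywhere positive $f$. The sites may be independent with any common density, any bounded sequence on the line, or any bounded sequence with spacing at least of order $n^{-1/d}$. For random sites, this gives asymptotically efficient prediction at a random location along a set of sample sizes of density 1, with no condition on the tail of $f$.

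The remaining results concern mainly random sites with a bounded density on a bounded region, and bounded sequences on the line. Theorem 2 in Section 3 gives the exact order of $\bar\mu_n$ on all balls about 0 of radius at least 1, when $f$ is comparable to a radial function that is concave on a log–log plot and decays at least exponentially. Theorem 3 in Section 4 removes the averaging for the Gaussian covariance function. We do not determine whether averaging can be removed for general $f$, and we make no claim about arbitrary deterministic sequences when $d\ge2$.

The proofs rest on Lemma 1, proven in Section 5, which says roughly that $n$ observations in a fixed region behave like the Taylor coefficients of $Z$ up to degree $(d!\,n)^{1/d}$. The passage from kernels to polynomials is familiar from the flat limit [Driscoll and Fornberg (2002), Barthelmé and Usevich (2021)], where $n$ is fixed and the region shrinks. Here the region is fixed and $n$ grows. The density of $n\bar\mu_n$ is a weighted Christoffel function, or leverage score. For $d=1$ and Gaussian or exponential $f$, Erdélyi, Musco and Musco (2020) bound it for unrestricted sites. Their bounds are of order $n$ near the origin, whereas Theorem 1 needs $o(n)$.

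**2. Arbitrary spectral densities.** Write $\|v\|_f^2=\int|v|^2f$, and let $\mathscr V_n$ be the complex span of $e^{i\omega^Tx_j}$, $j\le n$. A nonzero exponential sum or polynomial vanishes only on a null set, so $\|\cdot\|_f$ is a norm on such functions. For a finite-dimensional $\mathscr V\subset L^2(f)$, let $T(B;\mathscr V,f)$ be the trace of the quadratic form $\int_B|v|^2f$ on $\mathscr V$. Equivalently,

$$
T(B;\mathscr V,f)=\int_B\ \sup_{v\in\mathscr V,\ \|v\|_f=1}|v(\omega)|^2f(\omega)\,d\omega. \tag{2.1}
$$

The functions $V_{x_j,j-1}$, $j\le n$, are an orthonormal basis of $\mathscr V_n$, so $n\bar\mu_n(B)=T(B;\mathscr V_n,f)$. Extending an orthonormal basis shows that, for $\mathscr V'\subset\mathscr V$,

$$
0\le T(B;\mathscr V,f)-T(B;\mathscr V',f)\le\dim\mathscr V-\dim\mathscr V'. \tag{2.2}
$$

If $\tilde f\ge f$ on $B$ and $\tilde f\le f$ off $B$, then replacing $f$ by $\tilde f$ cannot decrease any ratio $\int_B|v|^2f/\int|v|^2f$. By the minimax principle,

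$$
T(B;\mathscr V_n,f)\le T(B;\mathscr V_n,\tilde f). \tag{2.3}
$$

We consider three kinds of designs.

- **(R)** The sites are independent, with a common bounded density of bounded support.
- **(L)** $d=1$ and the sites are any bounded sequence of distinct points.
- **(S)** The sites are bounded and $\min_{i<j\le n}|x_i-x_j|\ge cn^{-1/d}$ for some $c>0$ and all $n$.

All assertions about random sites hold with probability 1. Let $I=[-1,1]^d$, and let $\nu_\tau$ be the product arcsine law on $\tau I$, with density $\prod_i\pi^{-1}(\tau^2-\omega_i^2)^{-1/2}$.

**THEOREM 1.** (a) *Suppose $f>0$ almost everywhere outside some bounded set. Suppose the sites are independent with any common density, or satisfy* (L) *or* (S). *Then $\bar\mu_n(B)\to0$ for every bounded Borel set $B$.*

(b) *Suppose $f>0$ almost everywhere on $\tau I$ and $f=0$ elsewhere. Under* (R) *or* (L), *$\bar\mu_n(B)\to\nu_\tau(B)$ for every Borel set $B$.*

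The limit in (b) depends on neither the shape of $f$ nor the distribution of the sites. These bandlimited fields are interpolated perfectly from a fine infinite lattice, yet on a bounded region their low frequencies never become negligible.

The proof needs some facts about polynomials. Throughout, $c$ and $C$ denote positive constants that may change from line to line. Let $\Pi_m$ be the complex polynomials of total degree at most $m$, and let $\|p\|_*$ be the sum of the moduli of the coefficients of $p$. For $m\ge1$, $p\in\Pi_m$ and $S\subset I$ of positive volume $|S|$,

$$
\sup_I|p|\le\|p\|_*\le C^m\|p\|_{L^2(I)},\qquad \sup_I|p|\le\Big(\frac{4d|I|}{|S|}\Big)^m\sup_S|p|, \tag{2.4}
$$

where $C$ depends only on $d$. The bound on $\|p\|_*$ follows by expansion in Legendre polynomials. The last bound is the Remez inequality of Brudnyi and Ganzburg (1973). Put

$$
k_n=(d!\,n)^{1/d},\qquad [v]_m=\max_{|\alpha|\le m}|\partial^\alpha v(0)|,
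$$

so that $\dim\Pi_m\sim n$ when $m\sim k_n$.

**LEMMA 1.** *Assume* (R) *or* (L), *and let $0<\varepsilon<1$. There is a constant $A\ge1$ such that the following hold for all large $n$.*

(i) *With $m=\lceil(1+\varepsilon)k_n\rceil$, every $v\in\mathscr V_n$ satisfies $|\partial^\alpha v(0)|\le A^{m+|\alpha|}[v]_m$ for all $\alpha$.*

(ii) *With $m=\lfloor(1-\varepsilon)k_n\rfloor$, for every $p\in\Pi_m$ there is $v\in\mathscr V_n$ such that*

$$
|v(\omega)-p(\omega)|\le[p]_m\frac{(A|\omega|)^{m+1}}{(m+1)!},\qquad\omega\in\mathbb R^d.
$$

*If the sites lie in $I$, then under* (R) *the constant $A$ depends only on $d$, $\varepsilon$ and a bound for the density, and under* (L) *one may take $A=3$ for every $n$. Under* (S), *part* (i) *holds with $m=\lceil Ck_n\rceil$ for some $C$.*

**LEMMA 2.** *Suppose the inequality in Lemma* 1(i) *holds for given $m$ and $A$. Let $m'>m$ and $0<\tau\le m'/(2edA)$. If $p$ is the Taylor polynomial of degree $m'$ at 0 of $v\in\mathscr V_n$, then*

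$$
|v(\omega)-p(\omega)|\le C^{m'}\Big(\frac\tau{m'}\Big)^{m'-m}\Big(\frac{|\omega|_\infty}\tau\Big)^{m'}\sup_{\tau I}|p|,\qquad\omega\in\tau I,
$$

*where $C$ depends only on $d$ and $A$.*

**PROOF.** By (2.4), $[v]_m=[p]_m\le C^{m'}(m'/\tau)^m\sup_{\tau I}|p|$. The Taylor terms of $v$ of degree $l>m'$ have total modulus at most

$$
A^{m+l}[v]_m\frac{(d|\omega|_\infty)^l}{l!}\le A^m[v]_m\Big(\frac{edA|\omega|_\infty}{m'}\Big)^l.
$$

Sum this geometric series, whose ratio is at most $1/2$. □

**PROOF OF THEOREM 1.** First let $f$ be as in (b), and put $N=\dim\Pi_m$. We claim that

$$
T(B;\Pi_m,f)/N\to\nu_\tau(B)\quad\text{as }m\to\infty. \tag{2.5}
$$

Results of this type are classical [see Máté, Nevai and Totik (1991) and Berman, Boucksom and Witt Nyström (2011)]. Here is a short proof of the version we need.

Let $w$ be the density of $\nu_\tau$ and let $t_\alpha$ be the products of Chebyshev polynomials that are orthonormal for $w$. Then $|t_\alpha|\le2^{d/2}$ on $\tau I$. Substituting $\omega_i=\tau\cos\theta_i$, the Riemann–Lebesgue lemma gives $\int_Bt_\alpha^2w\to\nu_\tau(B)$ as $\min_i\alpha_i\to\infty$. This proves (2.5) when $f=w$.

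In general, let $P$ and $P'$ be the projections in $L^2(\tau I)$ onto $f^{1/2}\Pi_m$ and $w^{1/2}\Pi_m$. Polynomials are dense in $L^2(f)$, and $(w/f)^{1/2}\in L^2(f)$. So, given $\eta>0$, there is a polynomial $q$ with $\|qf^{1/2}-w^{1/2}\|\le\eta$. Multiplying by $t_\alpha$ gives

$$
\|(1-P)t_\alpha w^{1/2}\|\le2^{d/2}\eta\quad\text{for }|\alpha|\le m-\deg q.
$$

This covers all but $o(N)$ of the indices with $|\alpha|\le m$. Since $\eta$ is arbitrary and the ranks are equal, the Hilbert–Schmidt norms satisfy $\|P-P'\|_{HS}^2=2\|(1-P)P'\|_{HS}^2=o(N)$. Hence $|\operatorname{tr}\{1_B(P-P')\}|\le(2N)^{1/2}\|P-P'\|_{HS}=o(N)$, which proves (2.5).

Now take $m$ from Lemma 1(i) and $m'=m+\lceil\varepsilon k_n\rceil$. Fix a set of positive volume on which $f$ is bounded below. On at least half of it $|p|\le C\|p\|_f$, so (2.4) gives $\sup_{\tau I}|p|\le C^{m'}\|p\|_f$ for $p\in\Pi_{m'}$. By Lemma 2, each $v\in\mathscr V_n$ and its Taylor polynomial $p$ satisfy $\sup_{\tau I}|v-p|\le\eta_n\|p\|_f$, where $\eta_n\to0$ does not depend on $v$. By (2.1),

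$$
T(B;\mathscr V_n,f)^{1/2}\le\{1+o(1)\}\,T(B;\Pi_{m'},f)^{1/2}+o(1).
$$

Under (R) or (L) we conclude that $\limsup\bar\mu_n(B)\le(1+2\varepsilon)^d\nu_\tau(B)$. Let $\varepsilon\downarrow0$ through a sequence and apply the result to both $B$ and its complement. This proves (b). Under (S) the same argument gives $\limsup\bar\mu_n(B)\le C\nu_\tau(B)$, with $C$ independent of $\tau$ and $f$.

For (a), enlarge $B$ to a ball outside which $f>0$ almost everywhere. Apply (2.3) with $\tilde f=(f+1_B)1_{\tau I}$, where $\tau I\supset B$. Under (R), (L) or (S) this gives $\limsup\bar\mu_n(B)\le C\nu_\tau(B)$, which tends to 0 as $\tau\to\infty$.

Finally, suppose the sites have an arbitrary density. Those falling in the set where both $|x|$ and the density are at most $M$ form a sequence of type (R). By (2.2) and the law of large numbers, $\limsup\bar\mu_n(B)$ is at most the probability of the complement of that set. Let $M\to\infty$. □

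We next apply this result to prediction under an incorrect model. Let $f_0$ be the true spectral density and $f_1=(1+\psi)f_0$ the presumed one. As in Stein (1999a), assume

$$
0<c_0\le f_1/f_0\le c_1<\infty. \tag{2.6}
$$

Let $E_i$, $e_i=e_i(x,n)$ and $\mu^i_{x,n}$ be computed under $f_i$. Define

$$
\Delta(x,n)=\frac{E_0e_1^2-E_0e_0^2}{E_0e_0^2},\qquad\Gamma(x,n)=\frac{|E_1e_1^2-E_0e_1^2|}{E_0e_1^2}.
$$

Thus $\Delta$ is the loss of efficiency and $\Gamma$ is the relative error in the reported variance. Let $\bar\Delta_n$ and $\bar\Gamma_n$ be their averages over $(x_j,j-1)$, $j\le n$.

Identify the errors with the corresponding functions of $\omega$, and let $P_n$ be the projection onto $\mathscr V_n$ in $L^2(f_0)$. The normal equations are $P_ne_0=0$ and $P_n(1+\psi)e_1=0$, so $P_n(1+\psi)(e_1-e_0)=-P_n\psi e_0$. Here $e_1-e_0\in\mathscr V_n$, and $P_n(1+\psi)$ is self-adjoint on $\mathscr V_n$ with spectrum in $[c_0,c_1]$. Since $\Delta=E_0(e_1-e_0)^2/E_0e_0^2$,

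$$
c_1^{-2}\|P_n\psi V^0_{x,n}\|_{f_0}^2\le\Delta(x,n)\le c_0^{-2}\int\psi^2\,d\mu^0_{x,n}. \tag{2.7}
$$

Also $E_1e_1^2-E_0e_1^2=\int\psi|e_1|^2f_0$, so

$$
\Gamma(x,n)\le\frac{c_1}{c_0}\int|\psi|\,d\mu^1_{x,n},\qquad \Gamma(x,n)\ge\frac{c_0}{c_1}\int\psi\,d\mu^1_{x,n}\ \text{ if }\psi\ge0. \tag{2.8}
$$

Applying Theorem 1(a) to $f_0$ and $f_1$ gives the following.

**COROLLARY 1.** *Suppose $f_0$ and the sites are as in Theorem* 1(a), (2.6) *holds and $\psi(\omega)\to0$ as $|\omega|\to\infty$. Then $\bar\Delta_n\to0$ and $\bar\Gamma_n\to0$.*

For random sites, $x_{n+1}$ is a random location independent of the design. Since $\Delta$ and $\Gamma$ are bounded, the expectation of $\Delta(x_{n+1},n)+\Gamma(x_{n+1},n)$ over the sites tends to 0 in Cesàro mean. It therefore tends to 0 along a nonrandom set of $n$ of density 1.

**3. Rates of convergence.** Write $u\asymp v$ if $u/v$ is bounded away from 0 and $\infty$, and let $B(r)=\{|\omega|\le r\}$. Let $g$ be positive and nonincreasing on $[0,\infty)$ and constant on $[0,1]$. Assume

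$$
f(\omega)\asymp g(|\omega|),\qquad\log g(t)\text{ is a concave function of }\log t. \tag{3.1}
$$

The local exponent of decay $s(t)=-tg'(t+)/g(t)$ is then nondecreasing. For $j\ge0$, let $a_j=\inf\{t\ge1:s(t)\ge j\}$, with $\inf\emptyset=\infty$. Define

$$
N(r,k)=\sum_{0\le j\le k}\min(1,r/a_j).
$$

The terms are nonincreasing, so changing $k\ge1$ by a constant factor changes $N$ by at most a constant factor. The condition $a_j=O(j)$ means that $f$ decays at least exponentially.

**THEOREM 2.** *Suppose $f$ satisfies* (3.1). *Under* (R), (L) *or* (S), *for all large $n$ and all $r\ge1$,*

$$
\bar\mu_n(B(r))\le\frac Cn\{r+N(r,n^{1/d})\}^d. \tag{3.2}
$$

*If also $a_j=O(j)$, then under* (R) *or* (L), *for all large $n$ and uniformly in $r\ge1$,*

$$
\bar\mu_n(B(r))\asymp\frac1nN(r,n^{1/d})^d. \tag{3.3}
$$

For example, let $f\asymp\exp(-c|\omega|^\beta)$, so that $a_j\asymp j^{1/\beta}$. Under (R) or (L), for fixed $r\ge1$,

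$$
\bar\mu_n(B(r))\asymp\begin{cases}n^{-1},&\beta<1,\\ n^{-1}(\log n)^d,&\beta=1,\\ n^{-1/\beta},&\beta>1.\end{cases}
$$

In the first case, which extends to the Matérn densities, the lower bound comes from the first term of the average. For $\beta>1$ we have, uniformly in $r\ge1$,

$$
\bar\mu_n(B(r))\asymp\min\{1,(r\delta_n)^d\},\qquad\delta_n=n^{-1/(\beta d)}. \tag{3.4}
$$

So a fixed share of the error lies at frequencies below $1/\delta_n$, far below the Nyquist frequency, which is of order $n^{1/d}$. The next result has the form of Theorem 2 of Stein (1999a), with $\delta_n$ in place of the lattice spacing and $d$ in place of the exponent of decay.

**COROLLARY 2.** *Suppose $f_0\asymp\exp(-c|\omega|^\beta)$ with $\beta>1$,* (2.6) *holds and $|\psi(\omega)|\le D(1+|\omega|)^{-\gamma}$ with $\gamma>0$. Under* (R) *or* (L),

$$
\bar\Gamma_n=O\big(\delta_n^{\min(d,\gamma)}(\log n)^{1\{\gamma=d\}}\big),\qquad
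\bar\Delta_n=O\big(\delta_n^{\min(d,2\gamma)}(\log n)^{1\{2\gamma=d\}}\big).
$$

*The first bound, including the logarithm, is attained by $\psi=(1+|\omega|)^{-\gamma}$.*

**PROOF.** Both densities satisfy (3.4). Insert it in

$$
\int(1+|\omega|)^{-\gamma}d\bar\mu_n=\gamma\int_0^\infty(1+r)^{-\gamma-1}\bar\mu_n(B(r))\,dr,
$$

and in the same identity with $2\gamma$. Then use (2.7) and (2.8). □

**PROOF OF THEOREM 2.** Fix $r\ge1$. No constant below depends on $r$ or $n$. Put $b_j=\max(a_j,r)$, so that $N(r,m)=r\sum_{j=0}^m1/b_j$. For $u\ge1$, the number of $j\ge1$ with $a_j\le u$ is $\lfloor s(u)\rfloor$. Integrating against $du/u$ gives

$$
\prod_{j\ge0}\min(1,b_j/t)\le\frac{g(t)}{g(r)}\le\prod_{j\ge1}\min(1,b_j/t),\qquad t\ge r. \tag{3.5}
$$

*Upper bound.* Take $m\asymp n^{1/d}$ from Lemma 1(i). For a large constant $M\ge\sqrt d$, put

$$
H=M\Big(1+\sum_{j=0}^m\frac1{b_j}\Big),\qquad\tau=\frac mH.
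$$

We must show that $T(B(r);\mathscr V_n,f)\le C(rH)^d$. If $\tau<r$, this follows from $T\le n$, so assume $r\le\tau$. We have $\tau\le m/M$ and $\sqrt d\,\tau<b_m$. Hence $a_m>r$, so that $s(r)<m$ and $s(r)\le N(r,m)\le rH$.

Define

$$
w(\omega)=\prod_{j=0}^m\min\Big(1,\frac{b_j}{\sqrt d\,|\omega|_\infty}\Big),\qquad\|v\|_\circ^2=\int_{\tau I}|v|^2w^2.
$$

On $\tau I$ we have $e^{-m}\le w\le1$ and, by (3.5), $w\le g(|\omega|)/g(r)$. Thus $g(r)\|v\|_\circ^2\le C\|v\|_f^2$. By (2.4) there is $C_1\ge1$, depending only on $d$, such that

$$
|p(\omega)|\le C_1^m\tau^{-d/2}\|p\|_\circ\max(1,|\omega|_\infty/\tau)^{2m},\qquad p\in\Pi_{2m},\ \omega\in\mathbb R^d. \tag{3.6}
$$

Let $p$ be the Taylor polynomial of degree $2m$ of $v\in\mathscr V_n$. On $\tau I$, Lemma 2 and (3.6) bound $|v-p|$ by $(C/M)^m\tau^{-d/2}\|p\|_\circ(|\omega|_\infty/\tau)^{2m}$. For $M$ large enough, it follows that

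$$
\|p\|_\circ\le2\|v\|_\circ,\qquad|v(\omega)-p(\omega)|\le\tau^{-d/2}\|v\|_\circ(|\omega|_\infty/\tau)^{2m}\quad\text{on }\tau I. \tag{3.7}
$$

We next show that $p$ grows no faster than a function of exponential type $CH$. The tool is a product of sinc functions, as in the proof of the Denjoy–Carleman theorem [Hörmander (1983), Section 1.3]. With $\operatorname{sinc}t=(\sin t)/t$ and $H'=(3C_1+2)H$, let

$$
\varphi_1(t)=\frac{\sin H't}{\pi t}\Big(\operatorname{sinc}\frac{C_1t}\tau\Big)^{3m}\prod_{j=0}^m\operatorname{sinc}\frac{\sqrt d\,t}{b_j},\qquad\varphi(\omega)=\prod_{i=1}^d\varphi_1(\omega_i).
$$

The Fourier transform of $\varphi_1$ is the indicator of $[-H',H']$ convolved with a probability density supported in $[-H'+H,H'-H]$. It therefore equals 1 near 0. Since $\varphi_1(t)=O(|t|^{-3m-1})$, we get $p(\zeta)=\int p(\omega)\varphi(\omega-\zeta)\,d\omega$ for real $\zeta$, and by analytic continuation for $\zeta\in\mathbb C^d$.

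For real $t$ and complex $z$, $|\operatorname{sinc}(t-z)|\le e^{2|z|}\min(1,1/|t|)$. Hence

$$
|\varphi(\omega-\zeta)|\le e^{CH|\zeta|}\,w(\omega)\min\Big(1,\frac\tau{C_1|\omega|_\infty}\Big)^{3m}\prod_i\min\Big(H',\frac1{|\omega_i|}\Big).
$$

The last product has $L^2$ norm at most $CH^{d/2}$. Apply Cauchy–Schwarz on $\tau I$ and on its complement, using (3.6) on the complement. This gives

$$
|p(\zeta)|\le CH^{d/2}e^{C_2H|\zeta|}\|p\|_\circ,\qquad\zeta\in\mathbb C^d. \tag{3.8}
$$

Let $\ell=\lceil(3C_2+1)rH\rceil$, and let $\mathscr V'$ consist of the $v\in\mathscr V_n$ with $[v]_\ell=0$. Its codimension is at most $C(rH)^d$. By (3.8) and Cauchy's estimate, the homogeneous part of $p$ of degree $l$ is at most

$$
CH^{d/2}e^{2C_2rH}\|p\|_\circ\Big(\frac{|\omega|}{2r}\Big)^l.
$$

For $v\in\mathscr V'$ only degrees $l>\ell$ occur. Sum over them and use (3.7), $1/\tau\le H$ and $s(r)\le\min(\ell,m)$ to get

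$$
|v(\omega)|\le CH^{d/2}\|v\|_\circ(|\omega|/r)^{s(r)},\qquad|\omega|\le r.
$$

On the same ball $g(|\omega|)\le g(r)(r/|\omega|)^{s(r)}$, so $|v(\omega)|^2f(\omega)\le CH^d\|v\|_f^2$ there. Now (2.1) and (2.2) prove (3.2).

If $a_j=O(j)$, then $\min(r,k)\le CN(r,k)$. Together with $\bar\mu_n\le1$, (3.2) then gives the upper bound in (3.3).

*Lower bound.* Suppose $a_j\le A_0j$ for $j\ge1$, with $A_0\ge1$. We construct many polynomials concentrated on $B(r)$ and approximate them using only the sites in a small cube.

Divide a cube containing the sites into congruent cubes of half-side $\rho\le1$, with $\rho$ to be chosen. Under (R) select one of largest probability. After rescaling it to $I$, the conditional density has a bound independent of $\rho$. Under (L) select one containing the most of the first $n$ sites. Translating all sites multiplies $\mathscr V_n$ by a function of modulus 1, so we may center the selected cube at 0.

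Apply Lemma 1(ii), with $\varepsilon=1/2$, to the rescaled sites in that cube. It gives $m\asymp n^{1/d}$ and a constant $A$ independent of $\rho$ such that each $p=\sum p_\alpha\omega^\alpha\in\Pi_m$ has an approximant $v\in\mathscr V_n$ with

$$
|v(\omega)-p(\omega)|\le\max_\alpha\{|p_\alpha|\,\alpha!\,\rho^{-|\alpha|}\}\frac{(A\rho|\omega|)^{m+1}}{(m+1)!}.
$$

Now put $\tau=3A_0m$, so that $\tau\ge a_{3m}$. If $\deg p\le m/2$, it follows that

$$
|v(\omega)-p(\omega)|^2\le(C\rho)^m\|p(\tau\,\cdot)\|_*^2\,(|\omega|/\tau)^{2m+2}, \tag{3.9}
$$

with $C$ independent of $\rho$. Since $N(r,m)$ is constant for $r\ge a_m$, we may assume $r\le a_m$.

For a large constant $M\ge\sqrt d$, put

$$
\ell=\Big\lfloor\frac{N(r,m)}{12d(M+1)}\Big\rfloor,\qquad L=12d\ell,\qquad J=\lfloor m/L\rfloor,\qquad t_j=b_{jL},\qquad h=\sum_{j=1}^J\frac1{t_j}.
$$

Since $\sum1/a_j=\infty$, we have $\ell\to\infty$ uniformly in $r$. By monotonicity of the $b_j$, $rh\ge\{N(r,m)-L\}/L\ge M$.

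Imitating the reproducing kernels of de Branges (1968), define for real $t$

$$
U(t)=\prod_{j=1}^J\Big(1+\frac{it}{t_j}\Big)\Big(1-\frac{t^2}{t_j^2}\Big),\qquad\phi(t)=\frac{\operatorname{Im}U(t)}{ht},\qquad G(t)=\prod_{j=1}^J\max(1,|t|/t_j).
$$

Then $\phi$ is a polynomial of degree at most $3J-1$. We have $|U|\le G^3$, and the argument of $U$ is $\sum\arctan(t/t_j)$ modulo $\pi$. Therefore

$$
|\phi(t)|\le\min\{1,(h|t|)^{-1}\}G(t)^3.
$$

For $|t|\le1/(2h)$ we have $|U|\ge3/4$, and the modulus of the argument lies between $\frac{11}{12}h|t|$ and $h|t|$. So $\phi\ge1/2$ there. Grouping the factors on the right of (3.5) in blocks of length $L$ gives

$$
G(t)^Lg(t)\le g(r),\qquad t\ge r. \tag{3.10}
$$

Consider the polynomials $p(\omega)=q(\omega)\prod_i\phi(\omega_i)^{2\ell}$ with $q\in\Pi_\ell$. Their degree is at most $LJ/2\le m/2$. Normalize $q$ so that $\|q(\cdot/h)\|_*=1$. The cube $(2h)^{-1}I$ lies in $B(r)$, so (2.4) gives

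$$
\int_{B(r)}|p|^2f\ge c\,C_3^{-\ell}g(r)h^{-d}, \tag{3.11}
$$

where $C_3\ge1$ depends only on $d$. Outside $B(r)$ we have $|p|^2\le(h|\omega|_\infty)^{-2\ell}G(|\omega|)^L$, so by (3.10)

$$
\int_{B(r)^c}|p|^2f\le Cg(r)h^{-d}(M/\sqrt d)^{d-2\ell}.
$$

Fix $M$ so large that, for large $\ell$, this is less than the right side of (3.11). Then at least half of $\|p\|_f^2$ comes from $B(r)$.

It remains to approximate $p$. Since $\|\phi(\tau\,\cdot)\|_*\le(h\tau)^{-1}4^JG(\tau)^3$ and $h\tau\ge1$,

$$
\|p(\tau\,\cdot)\|_*^2\le4^m(h\tau)^{-2\ell}G(\tau)^L.
$$

We also have

$$
G(\tau)^L(t/\tau)^{2m+2}g(t)\le g(r)\min(1,\tau/t)^{m-2},\qquad t>0.
$$

Indeed, for $t\le\tau$ the left side is at most $G(t)^L(t/\tau)^mg(t)$. For $r\le t\le\tau$, use (3.10). For $t\le r$, use $G(t)=1$ and $g(t)\le g(r)(r/t)^m$, which holds because $r\le a_m$. For $t\ge\tau$, use $g(t)\le g(\tau)(\tau/t)^{3m}$ and (3.10) at $\tau$.

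Integrating (3.9) now gives $\|v-p\|_f^2\le C(C\rho)^mg(r)h^{-d}$. Since $\ell\le m$, comparison with (3.11) shows that a small fixed $\rho$ makes $\|v-p\|_f\le\|p\|_f/4$ for all large $n$.

The orthogonal projection onto $\mathscr V_n$ is therefore injective on our space of polynomials. Every $v$ in its image has at least $(2^{-1/2}-1/4)^2>1/5$ of $\|v\|_f^2$ in $B(r)$. By the minimax principle,

$$
\text{the form }\int_{B(r)}|v|^2f\text{ on }\mathscr V_n\text{ has at least }cN(r,n^{1/d})^d\text{ eigenvalues above }1/5. \tag{3.12}
$$

This proves the lower bound in (3.3). □

**4. The Gaussian covariance function.** Let the covariance function be $\exp(-|x|^2/2)$, so that $f$ is the standard normal density. Other scales and geometric anisotropies reduce to this case by a linear change of coordinates. Suprema over $x$ exclude the observed sites.

**THEOREM 3.** *Assume* (R) *or* (L), *and let $R\subset\mathbb R^d$ be any bounded set.*

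(a) *If $r_n=o(k_n^{1/2})$ and $\eta>0$, then*

$$
\inf_{x\in R}\ \mu_{x,n}\{\omega:\ r_n<|\omega|<(2+\eta)k_n^{1/2}\}\to1.
$$

(b) *If $d=1$, then under $\mu_{x,n}$ the law of $\omega/\sqrt n$ converges weakly to the arcsine law on $[-2,2]$, uniformly in $x\in R$.*

(c) *For every bounded Borel set $B$,*

$$
\sqrt n\,\bar\mu_n(B)\to\frac{\sqrt{d!}\ |B|}{(4\pi)^{d/2}\,\Gamma(1+d/2)}.
$$

The set $R$ need not lie in the sampled region, so (a) and (b) cover extrapolation as well.

**COROLLARY 3.** *Assume* (R) *or* (L). *Suppose $f_0$ or $f_1$ is the Gaussian spectral density,* (2.6) *holds and $\psi(\omega)\to0$ as $|\omega|\to\infty$. Then, for every bounded $R$,*

$$
\sup_{x\in R}\{\Delta(x,n)+\Gamma(x,n)\}\to0.
$$

*If $f_0$ is Gaussian and $\psi=1_{B(1)}$, then $\bar\Delta_n\asymp\bar\Gamma_n\asymp n^{-1/2}$.*

Thus misspecifying even one bounded band of frequencies costs $n^{-1/2}$ on average. In particular, the second bound of Corollary 2 is attained when $\beta=2$ and $2\gamma>d$.

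**PROOF OF THEOREM 3.** Work on the event that Lemma 1 holds for all rational $\varepsilon$, and write $k=k_n$. For (a) and (b) it suffices to treat an arbitrary sequence of points $x_0=x_0(n)\in R$. Write $V=V_{x_0,n}=\sum_{j=0}^n\lambda_je^{i\omega^Tx_j}$, and pass to its Bargmann (1961) transform

$$
u(z)=\sum_{j=0}^n\lambda_j\exp\big(x_j^Tz-\tfrac12|x_j|^2\big)=\sum_\alpha u_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},\qquad z\in\mathbb C^d.
$$

If $h_\alpha$ are the Hermite polynomials orthonormal for $f$, their generating function gives $V=\sum i^{|\alpha|}u_\alpha h_\alpha$. So the numbers $w_l=\sum_{|\alpha|=l}|u_\alpha|^2$ sum to 1. We first show that they concentrate near $l=k$. Fix a rational $\varepsilon<1/2$.

Let $m$ be as in Lemma 1(i). We have $[u]_{m+1}\le\sqrt{(m+1)!}$. For each coordinate $\iota$, the operator $\partial_\iota-x_{0\iota}$ removes the term $j=0$ from $u$. Hence $\omega\mapsto\{(\partial_\iota-x_{0\iota})u\}(i\omega)$ lies in $\mathscr V_n$, and Lemma 1(i) gives

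$$
|\partial_\iota\partial^\alpha u(0)-x_{0\iota}\partial^\alpha u(0)|\le CA^{m+|\alpha|}\sqrt{(m+1)!}\quad\text{for all }\alpha.
$$

By induction on $|\alpha|$, $|\partial^\alpha u(0)|\le C^{m+|\alpha|}\sqrt{(m+1)!}$. Therefore, for large $n$,

$$
w_l\le C^{m+l}\frac{(m+1)!}{l!}\le(Ck^{-c})^l,\qquad l\ge(1+2\varepsilon)k. \tag{4.1}
$$

This argument used only $\|V\|_f=1$, so (4.1) also holds for every unit vector of $\mathscr V_n$.

Next let $m$ be as in Lemma 1(ii). The rule for differentiating Hermite polynomials and the bound $|h_\alpha(0)|\le1$ give $[h_\alpha]_m\le\sqrt{|\alpha|!}$. Also $\||\omega|^{m+1}\|_f\le C^m\sqrt{(m+1)!}$. Since $V$ is orthogonal to $\mathscr V_n$,

$$
|u_\alpha|\le\operatorname{dist}(h_\alpha,\mathscr V_n)\le C^k\Big\{\frac{|\alpha|!}{(m+1)!}\Big\}^{1/2}\le\frac{C^k}{\sqrt{\lfloor\varepsilon k\rfloor!}},\qquad|\alpha|\le(1-2\varepsilon)k. \tag{4.2}
$$

Let $\zeta$ be a random point of $\mathbb C^d$ with density $\pi^{-d}|u(z)|^2e^{-|z|^2}$. The law of $|\zeta|^2$ is the mixture, with weights $w_l$, of gamma laws with shape $l+d$. By (4.1) and (4.2), $|\zeta|^2/k\to1$ in probability, and each of its moments stays bounded.

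For any polynomial $p$, the reproducing property of the kernel $e^{z^T\bar z'}$ gives

$$
Ep(\zeta)=\sum_{j=0}^n\bar\lambda_je^{-|x_j|^2/2}p(x_j)u(x_j).
$$

The normal equations say that $u(x_j)=0$ for $j\ge1$. Taking $p=1$ identifies the remaining coefficient, so

$$
Ep(\zeta)=p(x_0). \tag{4.3}
$$

This is the analog of the mean value property of extremal functions in the Bergman space [Hedenmalm (1991)].

Let $\zeta_*$ be any subsequential limit in law of $\zeta/\sqrt k$. Then $|\zeta_*|=1$. By (4.3) and the moment bounds, every homogeneous polynomial in $\zeta_*$ of positive degree has mean 0. In particular, $W=\zeta_*^T\zeta_*$ satisfies $|W|\le1$ and

$$
E\{(1+W)/2\}^l=2^{-l},\qquad l\ge1.
$$

Letting $l\to\infty$ gives $P(W=1)=0$. If $\zeta_*$ is real then $W=1$, so $P(\operatorname{Im}\zeta_*=0)=0$.

To return to frequencies, apply $\pi^{-d}\int\exp(y^Tz+y'^T\bar z-|z|^2)\,dz=\exp(y^Ty')$ with $y=x_j+t$ and $y'=x_l-t$. For real $t$ this yields

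$$
E\exp(2it^T\operatorname{Im}\zeta)=e^{-|t|^2/2}\sum_{j,l}\lambda_j\bar\lambda_le^{-|x_j-x_l+t|^2/2}=e^{-|t|^2/2}\int e^{it^T\omega}\mu_{x_0,n}(d\omega).
$$

Along the subsequence, the law of $\omega/\sqrt k$ therefore converges to that of $2\operatorname{Im}\zeta_*$. This law is carried by the ball of radius 2 and has no atom at 0, which proves (a). If $d=1$, the relations $E\zeta_*^l=0$ make $\zeta_*$ uniform on the unit circle, which proves (b).

For (c), note that projections $P$ and $P'$ of finite rank satisfy

$$
\|1_BP\|_{HS}\le\|1_BP'\|_{HS}+\|(1-P')P\|_{HS}.
$$

By (4.1) and (4.2), $T(B;\mathscr V_n,f)^{1/2}$ thus lies, up to $o(1)$, between the values of $T(B;\Pi_l,f)^{1/2}$ at $l=\lfloor(1-2\varepsilon)k\rfloor$ and $l=\lceil(1+2\varepsilon)k\rceil$. We may assume $|B|>0$. By Mehler's formula, as $t\uparrow1$,

$$
\sum_\alpha t^{|\alpha|}\int_Bh_\alpha^2f=(1-t^2)^{-d/2}\int_B\exp\Big(\frac{t|\omega|^2}{1+t}\Big)f(\omega)\,d\omega\sim\frac{|B|}{\{4\pi(1-t)\}^{d/2}}.
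$$

Karamata's Tauberian theorem [Feller (1971), Section XIII.5] gives

$$
T(B;\Pi_l,f)\sim\frac{|B|\,l^{d/2}}{(4\pi)^{d/2}\,\Gamma(1+d/2)}.
$$

Since $k^{d/2}=\sqrt{d!\,n}$, letting $\varepsilon\downarrow0$ proves (c). □

**PROOF OF COROLLARY 3.** Writing $e_1=e_0+(e_1-e_0)$ gives

$$
\mu^1_{x,n}(B)\le\frac{2c_1}{c_0}\{\mu^0_{x,n}(B)+\Delta(x,n)\}.
$$

By (2.7), if $\sup_{x\in R}\mu^0_{x,n}(B)\to0$ for all bounded $B$, then the same holds for $\mu^1$. The converse follows by exchanging the two densities. The first assertion now follows from Theorem 3(a), (2.7) and (2.8).

Let $\psi=1_{B(1)}$. The assertion about $\bar\Gamma_n$ and the upper bound on $\bar\Delta_n$ follow from (3.4), (2.7) and (2.8). Let $Q$ be the matrix of the form $\int\psi|v|^2f_0$ in the orthonormal basis $V^0_{x_j,j-1}$, $j\le n$. By (2.7),

$$
n\bar\Delta_n\ge c\sum_{j<l}|Q_{jl}|^2=\frac c2\Big(\operatorname{tr}Q^2-\sum_jQ_{jj}^2\Big).
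$$

By (3.12), $\operatorname{tr}Q^2\ge c\sqrt n$. By Theorem 3, $Q_{jj}\to0$ and $\sum_jQ_{jj}\asymp\sqrt n$, so $\sum_jQ_{jj}^2=o(\sqrt n)$. □

**5. Proof of Lemma 1.** A dilation changes only $A$, so assume the sites lie in $I$. For $v=\sum\lambda_je^{i\omega^Tx_j}$, define the functional $\Lambda(q)=\sum\lambda_jq(x_j)$. Then $\partial^\alpha v(0)=i^{|\alpha|}\Lambda(x^\alpha)$, and $|\Lambda(q)|\le\|q\|_*[v]_m$ for $q\in\Pi_m$. Part (i) follows if $\max_j|\lambda_j|\le e^{Ck_n}[v]_m$, and we prove this under (R) and (S).

*Random sites.* List the monomials as $\chi_1,\chi_2,\dots$ in order of nondecreasing degree. Let $\kappa(s)$ be the least positive integer with $\dim\Pi_{\kappa(s)}\ge s$, so that $\kappa(s)\sim k_s$. For a set $S$ of $s$ indices, let $X_S$ be the matrix $(\chi_a(x_j))_{a\le s,\,j\in S}$.

Adding the sites of $S$ one at a time writes $|\det X_S|$ as $\prod_{t=1}^s|p_t(x_{j_t})|$. Here $p_t\in\Pi_{\kappa(s)}$ depends only on the earlier sites and has coefficient 1 on $\chi_t$. By (2.4), the subset of $I$ where $|p_t|\le\eta^{\kappa(s)}$ has volume at most $C\eta$. So the conditional expectation of $|p_t(x_{j_t})|^{-1/\{2\kappa(s)\}}$ is at most a constant $C_4$. Markov's inequality gives

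$$
P\{|\det X_S|\le\eta^{2s\kappa(s)}\}\le(C_4\eta)^s.
$$

Take $\eta=C_4^{-1}\{s/(en)\}^4$. There are at most $(en/s)^s$ subsets of $\{1,\dots,n\}$ of size $s$. So the probability that any of these events occurs is at most $\sum_{s=1}^n\{s/(en)\}^{3s}\le n^{-2}$.

Each singular value of $X_S$ is at most $s$. By the Borel–Cantelli lemma, for all large $n$, all nonempty $S\subset\{1,\dots,n\}$ and all $r\le s$,

$$
\text{the product of the }r\text{ smallest singular values of }X_S\text{ is at least }e^{-s\theta(s)}, \tag{5.1}
$$

where $\theta(s)=Cs^{1/d}\log(en/s)$. The rest of the argument is deterministic.

For (i), relabel the sites so that $|\lambda_1|\ge\dots\ge|\lambda_n|$, and put $\lambda_{n+1}=0$. This is allowed because (5.1) holds for all $S$. Suppose $r\le s\le n$ and $\kappa(r)+\kappa(s)\le m$. Let $S=\{1,\dots,s\}$ and let $Y$ be the $s\times r$ matrix $(\lambda_j\chi_b(x_j))$.

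By (5.1), the top $r\times r$ block of $Y$ has determinant of modulus at least $|\lambda_r|^re^{-r\theta(r)}$. The columns of $Y$ span at least this $r$-dimensional volume. By (5.1) again, the columns of $X_SY$ span volume at least $|\lambda_r|^re^{-r\theta(r)-s\theta(s)}$.

On the other hand, each entry of $X_SY$ is $\Lambda(\chi_a\chi_b)$ minus the terms with $j>s$. Its modulus is at most $[v]_m+n|\lambda_{s+1}|$. Hadamard's inequality now gives

$$
|\lambda_r|\le\sqrt n\,\big([v]_m+n|\lambda_{s+1}|\big)\exp\{\theta(r)+s\theta(s)/r\}. \tag{5.2}
$$

Apply (5.2) first with $s=n$ and $r=r_0=\lceil(\varepsilon/2)^dn\rceil$. This is permitted for large $n$, since $\kappa(r_0)+\kappa(n)\sim(1+\varepsilon/2)k_n$. Then apply it with $s=r_l$ and $r=r_{l+1}=\lceil r_l/2\rceil$, until $r=1$. There are $O(\log n)$ steps, the ratios $s/r$ are bounded, and

$$
\sum_l\theta(r_l)\le Cn^{1/d}\sum_l(l+1)2^{-l/d}\le Ck_n.
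$$

Hence $|\lambda_1|\le\exp\{Ck_n+C(\log n)^2\}[v]_m$, which proves (i).

For (ii), let $m=\lfloor(1-\varepsilon)k_n\rfloor$. We claim that

$$
\|q\|_*\le e^{Ck_n}\max_{j\le n}|q(x_j)|,\qquad q\in\Pi_m. \tag{5.3}
$$

Take $\|q\|_*=1$ and $l=\lfloor\varepsilon k_n/2\rfloor$. For large $n$, the space $q\Pi_l$ lies in the span of $\chi_1,\dots,\chi_n$ and has dimension $r\ge cn$. By (2.4), a polynomial of degree at most $k_n$ has modulus at least $C^{-k_n}$ times its coefficient norm on more than half of $I$. Therefore $\|qq'\|_*\ge C^{-2k_n}\|q'\|_*$ for $q'\in\Pi_l$.

Since $|qq'(x_j)|\le|q(x_j)|\,\|q'\|_*$, the $r$ smallest singular values of $X_{\{1,\dots,n\}}$ are each at most $nC^{2k_n}\max_j|q(x_j)|$. Comparison with (5.1) proves (5.3).

Given $p\in\Pi_m$, the functional $x^\alpha\mapsto i^{-|\alpha|}\partial^\alpha p(0)$ on $\Pi_m$ has norm $[p]_m$ relative to $\|\cdot\|_*$. By (5.3) and the Hahn–Banach theorem, it equals some $\Lambda$ with $\sum|\lambda_j|\le e^{Ck_n}[p]_m$. The corresponding $v$ has Taylor polynomial $p$, and

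$$
|v(\omega)-p(\omega)|\le\sum_j|\lambda_j|\frac{|\omega^Tx_j|^{m+1}}{(m+1)!}.
$$

This proves (ii).

*Sites on the line.* Here $k_n=n$. Let $\pi_l(x)=\prod_{j\le l}(x-x_j)$, so that $\|\pi_l\|_*\le2^l$. For smooth $q$, Newton's interpolation formula and the usual bound on divided differences give

$$
|\Lambda(q)|=\Big|\sum_{l<n}\Lambda(\pi_l)\,q[x_1,\dots,x_{l+1}]\Big|\le[v]_{n-1}\sum_{l<n}\frac{2^l}{l!}\sup_I|q^{(l)}|. \tag{5.4}
$$

With $q=x^a$, the sum is at most $3^a$, which proves (i).

For (ii), use only the first $m+1$ sites, and choose $v$ with Taylor polynomial $p$ by solving a Vandermonde system. Apply (5.4), with $m+1$ in place of $n$, to $q(x)=e^{i\omega x}-\sum_{a\le m}(i\omega x)^a/a!$. On $I$ we have $|q^{(l)}|\le|\omega|^{m+1}/(m+1-l)!$. Hence $|v(\omega)-p(\omega)|\le[p]_m(3|\omega|)^{m+1}/(m+1)!$.

*Separated sites.* Let $T_l$ be the Chebyshev polynomial of odd degree $l$, and put

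$$
q(y)=\prod_{i=1}^d\Big\{\frac{2T_l(y_i/2)}{l\,y_i}\Big\}^{d+1}.
$$

Then $|q(0)|=1$ and $|q(y)|\le\min\{1,2/(l|y|_\infty)\}^{d+1}$ on $2I$. Label the sites so that $|\lambda_1|$ is largest. Under (S), taking $l$ of order $n^{1/d}$ with a large enough constant makes $\sum_{j=2}^n|q(x_j-x_1)|\le1/2$. For $m\ge d(d+1)l$, (2.4) then gives

$$
\tfrac12|\lambda_1|\le|\Lambda\{q(\cdot-x_1)\}|\le C^m[v]_m,
$$

which proves (i). □
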